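# ADiffGD: Annealed Relaxations with Optimal Guarantees for Binary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary weights are often trained by relaxing them to real numbers and following local minimizers while a penalty is annealed. We show that penalties built from one-dimensional diffusions make this method reach known limits of efficient computation. The guarantees concern the final binary solution, and they hold for every descent path through approximate second-order stationary points.

For a normalized quadratic loss whose best binary weights gain $\rho$ over random ones, one schedule gains $(1-o(1))\rho/(2\ln(1/\rho))$ as $\rho\to0$. This is optimal, constant included, under the Unique Games Conjecture. The usual quadratic penalty can stop at $O(\rho^2)$. If the best weights violate a fraction $\epsilon$ of the interactions, a second schedule violates $O(\sqrt\epsilon)$, which is the optimal order. For Gaussian polynomial losses of any fixed degree, a third schedule attains the value of optimal incremental message passing. The algorithm keeps one latent number per weight and solves no semidefinite program.

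## 1 Introduction

Storing each weight of a network in one bit saves memory and energy, but it turns training into the combinatorial problem

$$\min_{w\in\{-1,1\}^d}\ell(w).\tag{1}$$

At this scale, local descent on $d$ real latent weights is the main practical tool. A common strategy is to solve a sequence of smooth problems that gradually forces these weights to become binary.

The ASkewSGD method of Leconte, Schechtman and Moulines (2023) confines each weight to shrinking intervals around the quantization levels. For each fixed width, they prove convergence to the set of Karush–Kuhn–Tucker points. Once the intervals are disjoint, each of the $2^d$ feasible boxes contains such a point. Their theorem therefore leaves open whether annealing selects a good solution of (1). They also observe that semidefinite relaxations, which do come with approximation guarantees, are too large for this application.

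We ask whether an annealed relaxation can match the best guarantees of any efficient method. In three standard settings it can, provided that the shape of the penalty is chosen correctly.

**Contributions**

- We give a rule for designing penalties: transport them by the backward equation of a diffusion. We call the resulting method ADiffGD.
- For Brownian motion, we obtain a guarantee for smooth losses with negative curvature (Theorem 1). On quadratic losses it gives the optimal gain over random weights as $\rho\to0$, with the sharp constant. The usual quadratic penalty is polynomially worse (Proposition 5).
- A penalty built from the Gaussian isoperimetric profile gives the optimal order $\sqrt\epsilon$ on nearly satisfiable instances (Theorem 2).
- For mixed $p$-spin losses, annealing finitely many constraints on averages of the weights attains the message-passing threshold (Theorem 3).

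**Related works**

**Annealed relaxations:** The idea goes back at least to Hopfield and Tank (1985). It appears in quantization as ProxQuant (Bai et al., 2019), proximal mean-field (Ajanthan et al., 2019) and AdaRound (Nagel et al., 2020). Yamamura et al. (2024) study double-well annealing of spin glasses by methods of statistical physics. Banerjee et al. (2026) study relaxations that preserve local minima. We know of no earlier optimality theorem for such methods.

**Worst-case approximation:** Semidefinite programming (SDP) gives the ratio $0.878$ for Max-Cut (Goemans and Williamson, 1995) and the gain $\Omega(\rho/\log(1/\rho))$ (Charikar and Wirth, 2004). Without SDP, Trevisan (2012) obtains the order $\sqrt\epsilon$ and the gain $e^{-O(1/\rho)}$. Soto (2015) improves the ratio of Trevisan's algorithm to $0.614$. Mei et al. (2017) analyze local optima of rank-$k$ relaxations by testing the Hessian against an SDP solution. We borrow this device, but their bound requires $k\ge3$ latent numbers per variable.

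**Rounding by diffusions:** Abbasi-Zadeh et al. (2020) round a known SDP solution with absorbed Brownian motions, and Eldan and Naor (2019) use a diffusion based on the Gaussian profile. Our first two schedules are inspired by these processes, which here enter only through the penalty and the analysis. The two-point inequality behind Theorem 2 is in the spirit of Bobkov (1997).

**Random losses:** Subag (2021) optimizes spherical spin glasses by Hessian steps. Montanari (2019) and El Alaoui et al. (2021) treat binary spins by message passing, and we use their control problem. Closest to Theorem 3 is the work of Jekel, Sandhu and Shi (2025). They analyze specific random Hessian steps on a potential-corrected objective, for the quadratic model under full replica symmetry breaking. Theorem 3 covers every polynomial mixture and every descent path.

## 2 Algorithm derivation

**The annealing scheme.** Let $\ell$ be a smooth loss on $[-1,1]^d$, and let $\delta=1/K$ for an integer $K\ge4$. A *schedule* is a list of penalties $R_1,\dots,R_K$. Write $F_k=\ell+R_k$.

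For a point $w$ of the cube, let $S=\{i:|w^i|\le1-\delta\}$. We call $w$ *$\delta$-stationary* for $F$ if

$$\sum_{i\in S}|\partial_iF(w)|\le\delta,\qquad \nabla^2_{SS}F(w)\succeq-\frac{\delta}{d}\,\mathrm{Id}.\tag{2}$$

Every local minimizer on the cube satisfies (2).

> **Algorithm 1 (ADiffGD).** Set $w_0=0$.
>
> For $k=1,\dots,K$, find any $\delta$-stationary point $w_k$ of $F_k$ with $F_k(w_k)\le F_k(w_{k-1})$.
>
> Return $\hat w=\operatorname{sign}(w_K)$. If $\ell$ is multilinear, also round $w_K$ one coordinate at a time to the better endpoint, and return the better of the two points.

We call any such sequence $(w_k)$ a *run*. For a multilinear loss, $\ell(\hat w)\le\ell(w_K)$, and $\ell(0)$ is the mean loss of random binary weights. For the quadratic and random losses below, a run can be computed in time polynomial in $d$ and $1/\delta$ from gradients and Hessian–vector products (Lemma 6).

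**From diffusions to penalties.** The following continuous-time calculation motivates the schedules. Suppose that $R_t(w)=\sum_i m_i\phi_t(w^i)$ with $\partial_t\phi+\frac12\sigma^2\phi''=0$. At an interior local minimizer, $\nabla^2R_t\succeq-\nabla^2\ell$. Hence, for every $X\succeq0$ with $X_{ii}=\sigma(w^i)^2$,

$$\partial_tR_t=-\tfrac12\langle\nabla^2R_t,X\rangle\le\tfrac12\langle\nabla^2\ell,X\rangle .$$

The objective thus falls at least as fast as the loss would under the best random step with these variances. The algorithm never has to find that step.

**The heat schedule.** Let $m$ be a probability vector on the coordinates, $M\ge1$ and $\rho\in(0,1]$.

**A1.** *The loss is $C^2$. For every $w$ and every set $S$, there is a matrix $X\succeq0$, supported on $S\times S$ and with $X_{ii}\le1$, such that*
$$-\tfrac12\langle\nabla^2\ell(w),X\rangle\ge\rho-M\,m(S^c).$$

Let $p(r,x)$ be the probability that a Brownian motion started at $x$ reaches $\{-1,1\}$ by time $r$. With $s_k=1-(k-1)\delta$, set

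$$R_k(w)=M\sum_im_i\,\phi_{s_k}(w^i),\qquad \phi_s(x)=\int_0^s\big(p(r,x)-p(r,0)\big)\,dr.\tag{3}$$

At first this penalty is nearly quadratic. It then flattens on an interval that expands from the origin toward the quantization levels. It does not depend on $\rho$.

**Theorem 1.** *Assume A1. Every run of the schedule (3) satisfies*
$$\ell(0)-\ell(w_K)\ge\Gamma-M\delta\big(4+\ln(1/\delta)\big),\qquad \Gamma=\max_{0\le T\le1}\int_0^T\big(\rho-Mp(r,0)\big)\,dr .$$
*Moreover, $\Gamma\ge\frac{\rho}{2L}\big(1-\frac1L\big)$ with $L=\ln(2M/\rho)$.*

**The isoperimetric schedule.** A *normalized quadratic loss* is $\ell(w)=-w^\top Aw$, where $A$ is symmetric with zero diagonal and $\sum_{i,j}|A_{ij}|=1$. Every nonconstant quadratic loss on $\{-1,1\}^d$ takes this form after shifting, rescaling and adding one coordinate to absorb the linear term. For such a loss we set

$$m_i=\sum_j|A_{ij}|,\qquad \rho=1-2\epsilon=\max\{\langle A,X\rangle:X\succeq0,\ X_{ii}=1\}.\tag{4}$$

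The *gain* of a binary vector $w$ is $w^\top Aw$, and it is at most $\rho$. Its *violated weight* is the sum of $|A_{ij}|$ over the pairs with $A_{ij}w^iw^j<0$. This equals $(1-\text{gain})/2$, so it is at least $\epsilon$.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Define $I(x)=2\varphi(z)$ for $x=2\Phi(z)-1$, with $I(\pm1)=0$, and set

$$R_k(w)=\sum_im_i\big[(w^i)^2+k\delta\,I(w^i)^2\big].\tag{5}$$

**Theorem 2.** *For a normalized quadratic loss, every run of the schedule (5) returns a point of violated weight at most $2\sqrt{2\epsilon}+C\delta^{1/4}$, where $C$ is an absolute constant.*

**The moment schedule.** Consider the random loss $\ell=-H/d$, where

$$H(w)=\sum_{p=2}^Pc_p\,d^{-(p-1)/2}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}w^{i_1}\cdots w^{i_p}$$

and the $g_{i_1\dots i_p}$ are independent standard Gaussians. Put $\xi(t)=\sum_pc_p^2t^p$ and

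$$\mathcal E(\xi)=\sup\int_0^1\sqrt{\xi''(t)}\;\mathbb E|\sigma_t|\,dt .$$

The supremum is over progressively measurable processes, in the filtration of a Brownian motion $B$, such that $\mathbb E\sigma_t^2=1$ for almost every $t$ and $|\int_0^1\sigma_t\,dB_t|\le1$ almost surely.

**Theorem 3.** *For every $\xi$ and $\varepsilon>0$, there are $\delta,\Lambda>0$ and finitely many smooth functions $f_{k,j}$, all depending only on $\xi$ and $\varepsilon$, with the following property. With probability tending to one as $d\to\infty$, every run of the schedule*
$$R_k(w)=\Lambda\sum_j\Big(\frac1d\sum_if_{k,j}(w^i)\Big)^2$$
*satisfies $H(\hat w)/d\ge\mathcal E(\xi)-\varepsilon$.*

These penalties are soft interval constraints on finitely many averages of the weights. Their gradients cost $O(d)$ operations.

All three proofs bound the change of the penalty at the current iterate by means of (2). For Theorem 1, each weight is either free or close to a level, and the heat equation charges both cases at the same rate. For Theorem 2, first- and second-order tests combine to bound the well term by the interaction energy. For Theorem 3, a spectral bound that is uniform over the cube removes any need to track the iterates. Appendix A contains the details.

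## 3 Benchmarks

### 3.1 Quadratic losses

Quadratic losses include the layerwise rounding problem of Nagel et al. (2020). They also include Max-Cut, where the fraction of weight cut is $(1+\text{gain})/2$.

**Corollary 4.** *Run the schedule (3) on a normalized quadratic loss, with $M=2$ and with $m,\rho$ as in (4).*

1. *The gain is at least $\frac{\rho}{2L}(1-\frac1L)-2\delta(4+\ln\frac1\delta)$, where $L=\ln(4/\rho)$.*
2. *For $\delta=d^{-2}$, the gain is within a factor $(2+o(1))\ln d$ of the optimum.*
3. *For $\delta$ below an absolute constant, the Max-Cut approximation ratio is at least $0.715$.*

O'Donnell and Wu (2008), sharpening Khot and O'Donnell (2009), determine the optimal Max-Cut gain $G(\rho)$. It satisfies $G(\rho)\sim\rho/(2\ln(1/\rho))$ as $\rho\to0$, and it is optimal in two senses. For every $\eta>0$, there are graphs of SDP value at least $\rho$ on which no cut gains more than $G(\rho)+\eta$. Also, it is Unique-Games-hard to gain more than $G(\rho)+\eta$ when the true optimum is at least $\rho$. Part 1 is therefore asymptotically sharp.

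At the other end, it is Unique-Games-hard to improve on the violated weight $(2/\pi+o(1))\sqrt\epsilon$ (Khot et al., 2007; Mossel et al., 2010). A proof of the Unique Games Conjecture has been announced (OpenAI, 2026). Our theorems do not use it.

| Criterion | Trevisan; Soto | ADiffGD | Hardness limit |
|---|---|---|---|
| Gain, $\rho\to0$ | $e^{-O(1/\rho)}$ | $\frac{(1-o(1))\rho}{2\ln(1/\rho)}$ | $\frac{(1+o(1))\rho}{2\ln(1/\rho)}$ |
| Violated weight, $\epsilon\to0$ | $O(\sqrt\epsilon)$ | $2\sqrt{2\epsilon}$ | $\frac2\pi\sqrt\epsilon$ |
| Max-Cut ratio | $0.614$ | $0.715$ | $0.878$ |

### 3.2 The usual penalty

The standard schedule is $R_k=\lambda_k\sum_im_i(w^i)^2$ with $1\ge\lambda_1>\dots>\lambda_K=0$. It does not share the guarantee of Corollary 4, however slowly it is annealed.

**Proposition 5.** *For every $r\in(0,1/8]$, there is a normalized quadratic loss with optimal gain at least $r/5$ on which every standard schedule has a run of exact local minimizers with final gain at most $5r^2/4$.*

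### 3.3 Random losses

El Alaoui et al. (2021) introduced $\mathcal E(\xi)$ as the value of incremental message passing. They show that it equals the infimum $\mathsf{ALG}$ of the extended Parisi functional whenever that infimum is attained. They also show that it equals the limiting maximum of $H/d$ under their no-overlap-gap condition. In the latter case, Theorem 3 gives a near-optimal solution of (1).

For even mixtures, Huang and Sellke (2025) prove that no algorithm with a dimension-free Lipschitz constant exceeds $\mathsf{ALG}$. When the infimum is attained, annealing therefore does as well as every such algorithm.

## 4 Conclusion

Annealed relaxations can carry optimal guarantees for the discrete problem, and the shape of the penalty determines whether they do. We obtained the sharp constant for small gains, the sharp exponent for nearly satisfiable instances, and the message-passing threshold for random polynomial losses.

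The three results use different schedules. We do not reach the ratio $0.878$, and the constant in Theorem 2 exceeds the hardness limit by a factor $\pi\sqrt2$. The results do not compare a general deep-network loss with its binary optimum, and we have not tested the schedules experimentally.

## A Proofs of Section 2

### A.1 Preliminaries

Set $R_{K+1}=0$ and $w_{K+1}=w_K$. Every run satisfies $F_1(w_1)\le F_1(0)$ and

$$F_{k+1}(w_{k+1})\le F_k(w_k)+R_{k+1}(w_k)-R_k(w_k),\qquad 1\le k\le K.\tag{6}$$

Let $u$ and $X\succeq0$ be supported on $S$ and $S\times S$, with $|u^i|\le1$ and $X_{ii}\le1$. Then (2) gives

$$\langle\nabla F,u\rangle\ge-\delta,\qquad\langle\nabla^2F,X\rangle\ge-\delta.\tag{7}$$

**Lemma 6.** *Suppose that $\kappa\ge1$ bounds the oscillation of $F$ on the cube. Suppose that it also bounds the second and third derivatives of $F$ along unit vectors supported on $\{i:|w^i|\le1-\delta/2\}$. Then, from any starting point, at most $24\kappa^3d^3/\delta^3$ descent steps reach a $\delta$-stationary point.*

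*Proof.* If the first condition in (2) fails, then $\|\nabla_SF\|\ge\delta/\sqrt d$. A step of length $\delta/(2\kappa\sqrt d)$ along $-\nabla_SF$ lowers $F$ by at least $\delta^2/(4\kappa d)$.

If the second condition fails, take a unit vector $u$ supported on $S$ with $u^\top\nabla^2Fu\le-\delta/(2d)$, and choose its sign so that $\langle\nabla F,u\rangle\le0$. A step of length $\delta/(2\kappa d)$ lowers $F$ by at least $\delta^3/(24\kappa^2d^3)$. Both steps have length at most $\delta/2$, so the derivative bounds apply. ∎

The power method finds such a vector $u$ with high probability, using polynomially many Hessian–vector products.

For quadratic losses with the schedules above, one can take $\kappa=O(1/\delta)$. For (3), $\phi_s''=2p(s,\cdot)$ by Lemma 7 below, and $p(s,\cdot)$ is convex with values in $[0,1]$. For (5), $|(I^2)'''|=4|z|/I\le4/(1-|x|)$ by Mills' inequality. For Theorem 3, $\kappa=O(1)$ on the event (12) below.

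**Lemma 7.** *For $|x|<1$ and $r>0$:*

1. $\frac12\phi_r''(x)=p(r,x)$;
2. $p(r,x)\ge p(r,0)$;
3. $0\le\partial_rp(r,x)\le1/(2r)$;
4. $1-p(r,x)\le(1-|x|)/\sqrt r$;
5. $p(r,0)\le2e^{-1/(2r)}$.

*Proof.* Part 1 follows by integrating $\partial_rp=\frac12\partial_x^2p$, since $p(0,x)=0$. For part 2, a path from $0$ must visit $\pm|x|$ before it exits.

For part 3, the exit-time density is at most the sum of the hitting-time densities of $1$ and $-1$. For a level at distance $a$, that density is
$$\frac{a\,e^{-a^2/(2r)}}{\sqrt{2\pi r^3}}\le\frac1{r\sqrt{2\pi e}}\le\frac1{4r}.$$

Parts 4 and 5 follow from the reflection principle, which bounds the left sides by $\mathbb P(|B_r|<1-|x|)$ and $2\,\mathbb P(|B_r|\ge1)$. ∎

### A.2 A proof of Theorem 1

Fix a stage $k$, write $s=s_k=j\delta$, and put $\bar p(r)=\sum_im_i\,p(r,w_k^i)$. Apply (7) to the matrix $X$ given by A1. By Lemma 7(1), and since $p\ge0$ and $X_{ii}\le1$,

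$$-\delta/2\le-\rho+M\,m(S^c)+M\sum_{i\in S}m_i\,p(s,w^i_k).$$

For $i\notin S$, Lemma 7(4) gives $1\le p(s,w^i_k)+\delta/\sqrt s$. Hence

$$M\bar p(s)\ge\rho-\delta/2-M\delta/\sqrt s.\tag{8}$$

By Lemma 7(3),

$$\int_{s-\delta}^s\big(\bar p(s)-\bar p(r)\big)\,dr\le\int_{s-\delta}^s\frac{r-s+\delta}{2r}\,dr\le\frac\delta{2j}.$$

The decrease of the penalty at this stage is

$$\Delta_k=R_k(w_k)-R_{k+1}(w_k)=M\int_{s-\delta}^s\big(\bar p(r)-p(r,0)\big)\,dr .$$

It is nonnegative by Lemma 7(2). By (8), it also satisfies

$$\Delta_k\ge\int_{s-\delta}^s\big(\rho-Mp(r,0)\big)\,dr-\frac{\delta^2}2-\frac{M\delta^{3/2}}{\sqrt j}-\frac{M\delta}{2j}.\tag{9}$$

Since $R_1(0)=0$, inequality (6) gives $\ell(0)-\ell(w_K)\ge\sum_k\Delta_k$. Fix $T\in[0,1]$. Use (9) when $s_k\le T$, and $\Delta_k\ge0$ otherwise. The error terms sum to at most $\delta/2+2M\delta+M\delta(1+\ln K)/2$. Rounding $T$ down to the grid costs at most $\delta$. This proves the first claim.

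For the second claim, take $T=1/(2L)\le1$. The derivative of $2r^2e^{-1/(2r)}$ is at least $e^{-1/(2r)}$. Lemma 7(5) therefore gives

$$M\int_0^Tp(r,0)\,dr\le4MT^2e^{-L}=2T^2\rho .$$

Thus $\Gamma\ge\rho T(1-2T)$. ∎

### A.3 A proof of Theorem 2

Put $W=I^2$, $b=-II'$ and $c_0=W(0)=\max W=2/\pi$. Since $I'=-z$ and $II''=-1$,

$$b'=1-(I')^2,\qquad W''=2(I')^2-2,\qquad I^2W''+bW'=-2W.$$

The function $I$ is even and $b$ is odd. Both are bounded by $1$ in absolute value, and both are $O(\sqrt{1-|x|})$ by the Gaussian tail estimate. For $x>y$, Cauchy–Schwarz gives $(I(x)-I(y))^2\le(x-y)\int_y^x(I')^2$. Therefore, for all $x,y\in[-1,1]$,

$$(I(x)-I(y))^2+(x-y)(b(x)-b(y))\le(x-y)^2.\tag{10}$$

Let $a_{ij}=\operatorname{sign}A_{ij}$. Then $F_k=D+k\delta V$, where

$$D(w)=\tfrac12\sum_{i,j}|A_{ij}|(w^i-a_{ij}w^j)^2,\qquad V(w)=\sum_im_iW(w^i).$$

*Claim 1. At $w=w_k$, we have $k\delta V\le D+c_0\theta$, where $\theta=2\epsilon+C_1\sqrt\delta$ for an absolute constant $C_1\ge1$.*

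Let $X^*$ attain the maximum in (4). Write $I_i=I(w^i)$, $u^i=b(w^i)$ and $X_{ij}=I_iI_jX^*_{ij}$. Then

$$\tfrac12\langle\nabla^2D,X\rangle=\tfrac12\sum|A_{ij}|(I_i-I_j)^2+\sum|A_{ij}|(1-a_{ij}X^*_{ij})I_iI_j,$$

$$\tfrac12\langle\nabla D,u\rangle=\tfrac12\sum|A_{ij}|(w^i-a_{ij}w^j)(u^i-a_{ij}u^j).$$

The numbers $|A_{ij}|(1-a_{ij}X^*_{ij})$ are nonnegative and sum to $2\epsilon$. By (10) with $x=w^i$ and $y=a_{ij}w^j$, the two displayed quantities sum to at most $D+2\epsilon c_0$.

Now set the entries of $u$ and $X$ outside $S$ to zero. This changes the sum by $O(\sqrt\delta)$. For the truncated tests, the term $k\delta V$ contributes

$$\frac{k\delta}2\sum_{i\in S}m_i\,(I^2W''+bW')(w^i)=-k\delta V+O(\sqrt\delta).$$

By (7), the total is at least $-\delta$. This proves the claim.

*Claim 2. If $\theta\le1/2$, then $F_K(w_K)\le2c_0(\sqrt\theta+\sqrt\delta)$.*

Write $e_k=F_k(w_k)$. By (6), $e_{k+1}\le e_k+\delta V(w_k)$ for $k<K$. Since $V\le c_0$ and $e_1\le c_0\delta$, we get $e_k\le c_0k\delta$. Claim 1 gives $2k\delta V(w_k)\le e_k+c_0\theta$, and hence

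$$e_{k+1}+c_0\theta\le\Big(1+\frac1{2k}\Big)(e_k+c_0\theta).\tag{11}$$

Let $n=\lceil\theta/\delta\rceil+1$, which is at most $K$. Iterating (11) from $k=n$ gives

$$e_K\le c_0(2\theta+2\delta)\sqrt{\frac K{n-1}}\le\frac{c_0(2\theta+2\delta)}{\sqrt\theta}.$$

The claim follows because $\theta\ge\delta$.

To conclude, write

$$F_K(w)=\tfrac12\sum|A_{ij}|\big[(w^i-a_{ij}w^j)^2+W(w^i)+W(w^j)\big].$$

The function $x^2+W(x)$ is even and convex, so it is at least $c_0$. If $\operatorname{sign}(w)$ violates the pair $(i,j)$, then $a_{ij}w^iw^j\le0$, and the bracket is at least $2c_0$. The violated weight is thus at most $F_K(w_K)/c_0$. By Claim 2 it is at most $2\sqrt\theta+2\sqrt\delta$. This bound holds trivially when $\theta>1/2$, and the theorem follows. ∎

### A.4 Two lemmas on random losses

Given an integrand $\sigma_t$ and its stochastic integral $Y_t$, put

$$\mathcal V(\sigma)=\int\sqrt{\xi''(\mathbb EY_t^2)\,\mathbb E\sigma_t^2}\;\mathbb E|\sigma_t|\,dt .$$

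This functional is uniformly continuous on bounded subsets of $L^2(dt\otimes\mathbb P)$. It is invariant under linear changes of time. On the controls defining $\mathcal E(\xi)$, it equals the objective.

**Lemma 8.** *For every $\varepsilon>0$, there are $c>0$ and a function $\sigma(t,x)\ge0$ on $[0,1]\times\mathbb R$ with the following properties. It is smooth in $x$, vanishes for $|x|\ge1-c$, and is piecewise constant in $t$ on a uniform grid. The solution of $dY_t=\sigma(t,Y_t)\,dB_t$, $Y_0=0$, satisfies $\mathcal V\ge\mathcal E(\xi)-\varepsilon$ and $\mathbb EY_1^2\ge1-\varepsilon$.*

*Proof.* Take a nearly optimal control. Multiply it by $1-4c$, truncate it at a large level, and stop when its integral reaches $\pm(1-3c)$. By Doob's inequality, the stopping has vanishing probability as the level grows. We obtain a bounded integrand $\zeta$, as close in $L^2$ to the original control as we wish, whose integral $N$ satisfies $|N|\le1-3c$.

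Extend $\zeta$ and $N$ by zero to $[-1,0]$. For an independent Brownian motion $B'$ and $\gamma\in(0,1)$, set

$$N'_t=N_t+\gamma B'_{t+1},\qquad s(t,x)^2=\gamma^2+\mathbb E[\zeta_t^2\mid N'_t=x].$$

For $t\le0$ we have $s=\gamma$. For $t>0$, the conditional expectation is taken under an exponential tilt of the bounded pair $(\zeta_t,N_t)$. Hence $s$ and each of its $x$-derivatives are bounded uniformly in $(t,x)$.

Let $dY'_t=s(t,Y'_t)\,dB_t$ with $Y'_{-1}=0$. By Gyöngy's (1986) mimicking theorem and uniqueness for Lipschitz coefficients, $Y'_t$ and $N'_t$ have the same law for each $t$. Consequently $\mathbb E(Y'_t)^2\ge\mathbb EN_t^2$ and $\mathbb Es^2\ge\mathbb E\zeta_t^2$. Conditional Jensen gives $\mathbb Es\ge\mathbb E|\zeta_t|$. Since $\xi''$ is nondecreasing on $[0,\infty)$, it follows that $\mathcal V(s)\ge\mathcal V(\zeta)$.

Doob's inequality for the submartingale $(|Y'|-1+3c)_+$ gives $\mathbb P(\sup_t|Y'_t|\ge1-2c)\le\sqrt2\gamma/c$. Multiply $s$ by a smooth cutoff that equals $1$ for $|x|\le1-2c$ and $0$ for $|x|\ge1-c$. The old and new solutions agree until they leave the smaller interval. As $s\le\|\zeta\|_\infty+1$, their integrands are close in $L^2$ when $\gamma$ is small.

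Finally, average the coefficient over the cells of a fine dyadic time grid. The averages are uniformly Lipschitz in $x$ and converge in $L^2(dt;C[-1,1])$. By Grönwall's inequality, the corresponding integrands converge in $L^2$. Rescaling time to $[0,1]$ completes the proof. ∎

We use three published facts.

- There is $C_\xi$ such that, outside an event of exponentially small probability, for all $w,w'$ in the cube (Ben Arous et al., 2020, Appendix C),
$$|H|\le C_\xi d,\quad\|\nabla H\|\le C_\xi\sqrt d,\quad\|\nabla^2H\|\le C_\xi,\quad\|\nabla^2H(w)-\nabla^2H(w')\|\le C_\xi\frac{\|w-w'\|}{\sqrt d}.\tag{12}$$
- Add a GOE matrix with off-diagonal variance $(v+o(1))/d$ to a bounded deterministic diagonal matrix whose empirical law tends to $\nu$. The mean spectral law tends to the free convolution $\nu\boxplus\mathrm{sc}_v$ (Pastur, 1972).
- For compactly supported $\nu$, the description of this convolution by Biane (1997) gives
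$$\max\operatorname{supp}(\nu\boxplus\mathrm{sc}_v)=\inf_{u>\max\operatorname{supp}\nu}\Big\{u+v\int\frac{\nu(dy)}{u-y}\Big\}.\tag{13}$$

Below, a bar denotes the average over the $d$ coordinates.

**Lemma 9.** *Fix $J$, $L$ and $\eta>0$. With probability tending to one, the following holds simultaneously for all $w\in[-1,1]^d$, $D\in[-L,L]^d$, $\sigma\in[0,L]^d$, sets $S\supseteq\operatorname{supp}\sigma$, and symmetric matrices $E$ of rank at most $J$. If $(\operatorname{diag}D+E-\nabla^2H(w))_{SS}\succeq0$, then*
$$\overline{\sigma^2D}\ \ge\ 2\,\overline\sigma\,\sqrt{\xi''\big(\overline{w^2}\big)\,\overline{\sigma^2}}-\eta .$$

*Proof.* We first reduce to $S=\{1,\dots,d\}$. Increase $D_i$ by $\eta'>0$ on $S$, set $D_i=C_\xi+C_\xi^2/\eta'$ off $S$, and keep only the block $E_{SS}$. By (12), the full matrix is now positive semidefinite, while $\overline{\sigma^2D}$ has changed by at most $L^2\eta'$. After enlarging $L$, we may thus assume that $\nabla^2H(w)-\operatorname{diag}D$ has at most $J$ positive eigenvalues.

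For fixed $w$, differentiating the covariance $\mathbb EH(w)H(w')=d\,\xi(\langle w,w'\rangle/d)$ identifies the compression of $\nabla^2H(w)$ to $w^\perp$. It is the compression of a GOE matrix $G$ with variance $\xi''(\overline{w^2})/d$. So $\nabla^2H(w)-G$ has rank at most two under a suitable coupling.

Let $\psi$ be smooth with compact support. By Gaussian concentration, $d^{-1}\operatorname{tr}\psi(G-\operatorname{diag}D)$ is within $d^{-1/4}$ of its mean, except with probability $e^{-\Omega(d^{3/2})}$. A rank-two perturbation changes this statistic by $O(1/d)$. Take a union bound over a grid of mesh $1/d$ for $(w,D)$, which has $e^{O(d\log d)}$ points, and extend to all $(w,D)$ by (12).

Apply Borel–Cantelli to a countable dense family of functions $\psi$. Almost surely, along every sequence $(d,w,D)$ for which $\overline{w^2}\to q$ and the empirical law of $-D$ tends to $\nu$, the spectral law of $\nabla^2H(w)-\operatorname{diag}D$ tends to $\nu\boxplus\mathrm{sc}_v$, where $v=\xi''(q)$.

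On this event, suppose that the conclusion fails for infinitely many $d$. Pass to a subsequence along which $\overline{w^2}$ and the joint empirical law of $(\sigma_i,D_i)$ converge. Write $(\sigma,D)$ for a random pair with the limiting law. Then

$$\mathbb E\sigma^2D\le2\,\mathbb E\sigma\sqrt{v\,\mathbb E\sigma^2}-\eta,$$

and in particular $\mathbb E\sigma^2>0$. For any $u$ admissible in (13), put $\beta=\mathbb E\sigma^2(u+D)>0$. Cauchy–Schwarz gives $\mathbb E(u+D)^{-1}\ge(\mathbb E\sigma)^2/\beta$. Therefore

$$\mathbb E\sigma^2\cdot\big(u+v\,\mathbb E(u+D)^{-1}\big)\ge\beta+\frac{v\,\mathbb E\sigma^2\,(\mathbb E\sigma)^2}\beta-\mathbb E\sigma^2D\ge\eta .$$

By (13), the limiting spectral law gives positive mass to $(0,\infty)$. This contradicts the bound of $J$ positive eigenvalues. ∎

### A.5 A proof of Theorem 3

Take $\varepsilon<1$, and let $\sigma$, $c$ and $Y$ be given by Lemma 8. We choose the remaining constants in the order $n$, $\Lambda$, $\eta$, $\delta$.

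Let the grid $u_j=j/n$ refine the time grid of $\sigma$, and write $\sigma(t,\cdot)=\sigma_j$ on $[u_{j-1},u_j)$. For $g\in\{x^2,\sigma_j,\sigma_j^2\}$ and $t\le u_j$, define

$$f_{j,g}(t,x)=\mathbb E[g(Y_{u_j})\mid Y_t=x]-\mathbb Eg(Y_{u_j}).$$

The coefficients $\sigma_j$ are smooth and compactly supported. So each $f=f_{j,g}$ is smooth in $x$, has bounded derivatives on $[-1,1]$, and solves $\partial_tf=-\frac12\sigma^2f''$ on each time cell. Also $f(0,0)=0$. By Itô's formula,

$$|f_{j,g}(t,x)-g(x)+\mathbb Eg(Y_t)|\le C_\sigma/n\qquad(u_{j-1}\le t\le u_j),\tag{14}$$

where $C_\sigma$ does not depend on $n$.

Let $K$ be a multiple of $n$ with $\delta\le c$. Put $t_k=(k-1)\delta$, $\bar f(t,w)=d^{-1}\sum_if(t,w^i)$, and

$$R_k(w)=\Lambda\sum_{j:\,u_j>t_k}\ \sum_g\bar f_{j,g}(t_k,w)^2 .$$

Then $F_1(0)=0$ and $R_{K+1}=0$. We work on the events of (12) and Lemma 9.

*Claim 1. Let $w=w_k$, $\sigma^i=\sigma(t_k,w^i)$ and $\Psi_k=\overline\sigma\,\big(\xi''(\overline{w^2})\,\overline{\sigma^2}\big)^{1/2}$. For any $n$ and $\Lambda$, if $\eta$ and $\delta$ are small enough, then*
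$$R_{k+1}(w)-R_k(w)\le-\delta\Psi_k+\delta\varepsilon .$$

Set $D_i=2\Lambda\sum\bar f(t_k,w)f''(t_k,w^i)$, where the sum runs over the terms of $R_k$. These numbers are bounded in terms of $\sigma$, $n$ and $\Lambda$. We have $d\,\nabla^2R_k=\operatorname{diag}D+E$ with $\operatorname{rank}E\le3n$. Thus (2) gives

$$\big(\operatorname{diag}D+\delta\,\mathrm{Id}+E-\nabla^2H(w)\big)_{SS}\succeq0 .$$

The vector $(\sigma^i)$ is supported on $S$ because $\delta\le c$. Lemma 9 yields $\overline{\sigma^2D}\ge2\Psi_k-\eta-O(\delta)$.

The interval $[t_k,t_{k+1}]$ lies in one time cell. The backward equation and Taylor's formula give

$$R_{k+1}(w)-R_k(w)\le-\frac\delta2\,\overline{\sigma^2D}+O(\delta^2),$$

since dropping the terms with $u_j=t_{k+1}$ can only lower the penalty. The implied constants depend only on $\sigma$, $n$ and $\Lambda$. This proves the claim.

*Claim 2. At every stage, $\overline{w_k^2}$, $\overline\sigma$ and $\overline{\sigma^2}$ are within $C_\sigma/n+\sqrt{(C_\xi+1)/\Lambda}$ of their expectations under the law of $Y_{t_k}$.*

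Since $\Psi_k\ge0$, Claim 1 and (6) give $F_k(w_k)\le\varepsilon$. By (12), $R_k(w_k)\le C_\xi+1$. Every term of $R_k$ therefore satisfies $|\bar f|\le\sqrt{(C_\xi+1)/\Lambda}$. Now apply (14) with the index $j$ for which $t_k\in[u_{j-1},u_j)$.

Choose $n$ and $\Lambda$ so large that the error in Claim 2 is at most $\varepsilon$, and that $\Psi_k$ is within $\varepsilon$ of the integrand of $\mathcal V$ at $t_k$. This integrand is piecewise continuous, so for small $\delta$ its Riemann sum is within $\varepsilon$ of $\mathcal V$. Summing Claim 1 by means of (6) gives

$$H(w_K)/d\ge\mathcal V-3\varepsilon\ge\mathcal E(\xi)-4\varepsilon .$$

For small $\delta$, Claim 2 also gives $\overline{w_K^2}\ge1-3\varepsilon$. Since $(1-|x|)^2\le1-x^2$ on $[-1,1]$, we have $\|w_K-\operatorname{sign}(w_K)\|^2\le3\varepsilon d$. By (12), rounding lowers $H/d$ by at most $C_\xi\sqrt{3\varepsilon}$. As $\varepsilon$ was arbitrary, the theorem follows. ∎

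## B Proofs of Section 3

### B.1 A proof of Corollary 4

Let $X^*$ attain the maximum in (4), and let $X$ be its restriction to $S\times S$. The deleted entries satisfy $|X^*_{ij}|\le1$, and the corresponding $|A_{ij}|$ sum to at most $2m(S^c)$. So A1 holds with $M=2$. The loss is multilinear, and part 1 follows from Theorem 1.

The matrix $\mathrm{Id}+\operatorname{sign}(A)/(d-1)$ is diagonally dominant, so it is feasible in (4). Hence $\rho\ge1/(d-1)$ and $\ln4\le L\le\ln(4d)$. Part 2 now follows from part 1.

For part 3, let $\tau$ be the exit time from $(-1,1)$ of a Brownian motion started at $0$. We have $\mathbb E\tau=1$ and

$$\mathbb P(\tau>r)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}e^{-(2k+1)^2\pi^2r/8}.$$

Integrating over $r\ge T$ and keeping the first term of the alternating series gives

$$\int_0^Tp(r,0)\,dr\le T-1+\frac{32}{\pi^3}e^{-\pi^2T/8}.$$

At $T=0.715$, the right side is less than $0.1422$. For small $\delta$, the gain is therefore at least $0.715\rho-0.285$. Equivalently, $1+\text{gain}\ge0.715\,(1+\rho)$. ∎

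### B.2 A proof of Proposition 5

Consider the quadratic form

$$q(a,b,u,v)=(a-b)^2+\tfrac r2(u+v-2a)^2-ra^2-r^2(u-v)^2 .$$

Its matrix $Q$ has diagonal $(1+r,\,1,\,r/2-r^2,\,r/2-r^2)$, which is positive. Its absolute row sums are $(n_a,n_b,n_u,n_v)=(2+3r,\,2,\,2r,\,2r)$.

Replace each variable by a class of $N$ coordinates, where $N\ge4/r^2$ is even. Let $\bar w_c$ and $\overline{w^2}_c$ be the mean and the mean square in class $c$. Define

$$Z\ell(w)=q(\bar w)-\frac1N\sum_cQ_{cc}\,\overline{w^2}_c,\qquad Z=4+7r-\frac{\operatorname{tr}Q}N\in[4,5].$$

This is a normalized quadratic loss. The all-ones vector has gain at least $r/Z\ge r/5$. With the standard penalty at level $\lambda$, the objective is given by

$$ZF(w)=q(\bar w)+\sum_c\mu_c\,\overline{w^2}_c,\qquad\mu_c=\lambda n_c-(1+\lambda)Q_{cc}/N .$$

At level $\lambda$, choose the following point.

- If $\mu_u\ge2r^2$, classes $u$ and $v$ are zero. Otherwise they equal $+1$ and $-1$, respectively.
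- For $c\in\{a,b\}$, class $c$ is zero if $\mu_c\ge0$. Otherwise half of it equals $+1$ and half equals $-1$.

The three nonzero options contribute $2\mu_u-4r^2$, $\mu_a$ and $\mu_b$ to $ZF$, additively. The chosen point is thus the best of eight configurations that do not depend on $\lambda$ and that include the origin. So the descent condition of Algorithm 1 holds.

It remains to check local minimality. If $\mu_u\ge2r^2$, then $\lambda\ge r$, so $\mu_a\ge r$ and $\mu_b\ge0$. The chosen point is the origin. By Jensen's inequality, $ZF\ge q+ra^2+2r^2(u^2+v^2)\ge0$, with the variables evaluated at the class means. Hence the origin is a global minimizer.

If $\mu_u<2r^2$, the class means are $(0,0,1,-1)$, where $\nabla q=(0,0,-4r^2,4r^2)$. Each nonzero coordinate lies on the boundary, and moving it inward raises $F$ to first order. Each zero coordinate has zero partial derivative. On the zero coordinates, the quadratic part of $ZF$ is $(a-b)^2+ra^2$ plus terms with $\mu_c\ge0$, so it is nonnegative. The first-order increase dominates all second-order terms that involve a boundary coordinate. The point is therefore a local minimizer.

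At $\lambda=0$ the chosen point is a vertex, and no change of a single coordinate improves it. Its gain is $(4r^2+\operatorname{tr}Q/N)/Z\le5r^2/4$. ∎
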